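\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp Convergence Rates for Federated Learning Algorithms under Arbitrary Data Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent non-convex analyses of FedAvg and FedProx avoid data similarity assumptions by using the gap between the global optimal value and the average of the local ones. This gap is itself a measure of similarity, and it can be infinite. We remove it. Our tool is a descent inequality with a memory term, which we solve by a weighted Hardy inequality. It shows that FedAvg, FedProx and their error-feedback versions converge when the local losses are smooth and only their average is bounded below. With exact gradients and no compression, we determine the round complexity of FedAvg and FedProx: reaching gradient norm $\epsilon$ takes $\Theta(L^2\Delta^2/\epsilon^4+L\Delta G/\epsilon^3)$ rounds. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $G$ is the size of the local gradients at the initial point. The lower bound holds for all local step sizes below $2/L$, even adaptive ones. We also find the exact convergence exponent for step sizes $c/\sqrt{k}$. For an explicit multiple $\kappa$ of $L^2c^2$, the smallest squared gradient norm in $K$ rounds is $K^{-\min\{1/2,\,1-\kappa\}+o(1)}$ in the worst case if $\kappa\le1$, and convergence fails if $\kappa>1$.
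\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} federated learning, $n$ workers minimize the average $f$ of their private losses $f_1,\dots,f_n$ with the help of a server. In FedAvg \cite{mcmahan} and FedProx \cite{fedprox}, each worker improves the current model on its own loss, and the server averages the results. If the losses differ, this average is a biased gradient step. The usual way to control the bias is to assume that the local gradients are close to the global one at every point.

Beikmohammadi, Khirirat and Magn\'usson \cite{source} avoid that assumption. They reduce FedAvg, FedProx and their error-feedback versions to one scalar recursion, and solve it for fixed, diminishing and step-decay step sizes. However, the leading term of each resulting bound contains
\[
\Delta^{\inf}:=\inf f-\frac1n\sum_{i=1}^n\inf f_i .
\]
The sharper bounds for FedAvg in \cite{huang,wang26} also depend on $\Delta^{\inf}$. This quantity is a global measure of dissimilarity. It can be made arbitrarily large by changing the losses in a region that the algorithm never visits. It is infinite as soon as one local loss is unbounded below, for example when a positive definite quadratic is split into indefinite parts.

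This leaves three questions. Do these algorithms converge with no global control of heterogeneity? If so, how fast? Which step sizes are admissible?

\subsection{Contributions}
\noindent We answer these questions as follows.
\begin{enumerate}
\item We solve a recursion that contains the one in \cite{source} and has an additional memory term (Theorems~\ref{thm:general}--\ref{thm:decay}). The results include the schedule $c/\sqrt{k}$, which \cite{source} does not cover. They also improve its step-decay rate from $\log K/\sqrt K$ to $\sqrt{\log K/K}$.
\item We show that all four algorithms satisfy this recursion even if $\Delta^{\inf}=\infty$ (Propositions~\ref{prop:full} and~\ref{prop:ef}). With a fixed step size that is independent of the heterogeneity, the rate is $\mathcal O(1/\sqrt K)$. Heterogeneity enters only through the local gradients at $x^0$, in a term of order $1/K$.
\item We prove matching lower bounds for FedAvg and FedProx with exact gradients (Theorem~\ref{thm:lower}). A single one-dimensional problem is hard for all schedules at once. The construction also shows that the $K^{-2/3}$ rate of \cite{huang,wang26} for bounded $\Delta^{\inf}$ is optimal for these algorithms.
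\item We determine the worst-case exponent of the schedule $c/\sqrt k$ for every $c$ (Theorem~\ref{thm:phase}). It has two transitions, and we locate both exactly.
\end{enumerate}

\subsection{Notations}
\noindent The Euclidean norm is $\|\cdot\|$. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $f^{\inf}=\inf f$, and $\mathbf{prox}_{\gamma F}(x)$ for the minimizer of $F(y)+\|y-x\|^2/(2\gamma)$. Round indices start at $0$. For step sizes $\gamma_k$ and a horizon $K$, we put $S_\ell=\sum_{k<K}\gamma_k^\ell$. In step size conditions, $1/0=\infty$.

\section{Prior Works}
\noindent We group the related literature by heterogeneity, communication and step sizes.

\subsection{Data Similarity Assumptions}
\noindent Under bounded gradient dissimilarity, the bias of non-convex FedAvg contributes a term of order $K^{-2/3}$ \cite{scaffold,koloskova}. Huang, Li and Pu \cite{huang} obtain the same order in terms of $\Delta^{\inf}$, under a noise condition weaker than ours. Wang et al.\ \cite{wang26} extend this to partial participation. For FedProx, Yuan and Li \cite{yuan} replace similarity by Lipschitz continuity of the losses.

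Modified algorithms can avoid all such assumptions. Examples are SCAFFOLD \cite{scaffold}, and FedAvg with momentum and a separate server step size \cite{cheng}. The analysis of Cheng et al.\ \cite{cheng} is the closest in technique to our upper bounds. We take from it the idea of bounding the local gradients by their initial values and the path travelled since. We study the unmodified algorithms, which by Theorem~\ref{thm:lower} cannot attain the $\mathcal O(1/K)$ noise-free rate of those methods.

The lower bounds for FedAvg in \cite{scaffold,woodworth,glasgow,patel} concern function values on convex problems. Zhang et al.\ \cite{fedpd} show that the iterates of FedAvg can diverge on non-convex problems. The example behind Theorem~\ref{thm:phase} builds on their use of two quadratics with opposite curvature.

\subsection{Communication-efficient Federated Optimization}
\noindent Error feedback corrects a biased compressor by adding the compression error to the next message \cite{ef}. Its combination with local steps is analyzed in \cite{basu} for bounded gradients, and in \cite{source} for finite $\Delta^{\inf}$. We use the virtual iterate that is standard in these works. EF21 \cite{ef21} needs neither assumption, but is a different algorithm. Tight results on error feedback for strongly convex problems appear in \cite{thomsen}.

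\subsection{Step Size Schedules for Stochastic Optimization}
\noindent The recursion in \cite{source} goes back to Robbins and Siegmund \cite{rs}. Non-asymptotic bounds for it follow from weighted telescoping \cite{khaled,source}, which we use as well. Step-decay schedules for stochastic gradient descent are studied in \cite{stepdecay}. Our additional ingredient is Muckenhoupt's weighted Hardy inequality \cite{muckenhoupt}, in its discrete form \cite{miclo}.

\section{Main Convergence Theorems}
\noindent Consider non-negative sequences $V_k$ and $W_k$ such that, for all $k\ge0$,
\begin{equation}\label{eq:system}
V_{k+1}\le(1+a\gamma_k^2)V_k-\gamma_kW_k+b^2\gamma_k^3D_k^2+h_2\gamma_k^2+h_3\gamma_k^3,
\qquad D_k:=\sum_{j<k}\gamma_j\sqrt{W_j}.
\end{equation}
Here $a,b,h_2,h_3\ge0$ and $\gamma_k>0$. Up to a rescaling of $W_k$, the system of \cite{source} is the case $b=h_3=0$. In our applications, $D_k$ controls the distance from the initial point. We put $\lambda=\max\{a,4b\}$.

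\begin{theorem}[General step sizes]\label{thm:general}
Suppose that \eqref{eq:system} holds. Let $\omega_0,\dots,\omega_{K-1}>0$ satisfy $(1+a\gamma_k^2)\omega_k\le\omega_{k-1}$ for $1\le k<K$, and let
\[
M=\max_{1\le m<K}\Big(\sum_{j<m}\frac{\gamma_j}{\omega_j}\Big)\Big(\sum_{k=m}^{K-1}\omega_k\gamma_k^3\Big),
\]
with $M=0$ if $K=1$. If $4b^2M<1$, then
\begin{equation}\label{eq:general}
\min_{k<K}W_k\le\frac{\omega_0(1+a\gamma_0^2)V_0+\sum_{k<K}\omega_k(h_2\gamma_k^2+h_3\gamma_k^3)}{(1-4b^2M)\sum_{k<K}\omega_k\gamma_k}.
\end{equation}
In particular, every non-increasing schedule with $4b\gamma_0^2\le1$ satisfies
\begin{equation}\label{eq:monotone}
\min_{k<K}W_k\le2\exp(\lambda S_2)\,\frac{V_0+h_2S_2+h_3S_3}{S_1}.
\end{equation}
\end{theorem}

The next three theorems treat the standard schedules.

\begin{theorem}[Fixed step sizes]\label{thm:fixed}
Suppose that \eqref{eq:system} holds with $\gamma_k=c/\sqrt K$ and $K\ge4bc^2$. Then
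\[
\min_{k<K}W_k\le\frac{2\exp(\lambda c^2)}{\sqrt K}\Big(\frac{V_0}{c}+h_2c+\frac{h_3c^2}{\sqrt K}\Big).
\]
\end{theorem}

\begin{theorem}[Diminishing step sizes]\label{thm:dim}
Suppose that \eqref{eq:system} holds with $\gamma_k=c/(k+k_0)^\nu$ and $k_0\ge1$.
\begin{enumerate}
\item[(i)] If $\nu\in(1/2,1)$ and $4b\gamma_0^2\le1$, then $\min_{k<K}W_k=\mathcal O(K^{\nu-1})$.
\item[(ii)] If $\nu=1/2$, then $\min_{k<K}W_k=\mathcal O(K^{p-1/2})$ for every $p\in(0,1/2)$ with $p\ge ac^2$ and $p>2bc^2-1/2$.
\item[(iii)] If $\nu=1/2$, $a=0$ and $4bc^2<1$, then
\[
\min_{k<K}W_k\le\frac{V_0+h_2c^2(1+\log K)+3h_3c^3}{(1-16b^2c^4)\,c}\cdot\frac{\sqrt{K+k_0-1}}{K}.
\]
\end{enumerate}
The constants in (i) and (ii) depend only on $p$, the schedule, the coefficients in \eqref{eq:system}, and an upper bound on $V_0$.
\end{theorem}

\begin{theorem}[Step-decay step sizes]\label{thm:decay}
Suppose that \eqref{eq:system} holds with $\gamma_k=\gamma_0\beta^{-\lfloor k/P\rfloor}$, where $\beta>1$, $P=2K/\log_\beta K$, and $P$ and $K/P$ are positive integers.
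\begin{enumerate}
\item[(i)] If $\gamma_0=c/\sqrt P$ and $P\ge4bc^2$, then, with $C_\beta=\beta^2/(\beta^2-1)$,
\[
\min_{k<K}W_k\le\frac{2\exp(\lambda C_\beta c^2)}{\sqrt P}\Big(\frac{V_0}c+C_\beta c\,(h_2+h_3\gamma_0)\Big).
\]
\item[(ii)] If $b=0$ and $V_k\le R$ for all $k$, then, for every $\gamma_0>0$,
\[
\min_{k<K}W_k\le\frac1{\sqrt P}\Big(\frac R{\gamma_0}+\beta\gamma_0(aR+h_2+h_3\gamma_0)\Big).
\]
\end{enumerate}
\end{theorem}

The proofs are in Appendices~\ref{app:general} and~\ref{app:schedules}. Theorems~\ref{thm:fixed} and~\ref{thm:dim}(i) show that the rates of \cite[Theorems 1 and 2]{source} survive the memory term. Theorem~\ref{thm:decay}(ii) gives the rate $\mathcal O(\sqrt{\log K/K})$ under the hypotheses of \cite[Theorem 3]{source}. Part (i) reaches that rate from a smaller initial step, without a bound on $V_k$. Finally, for $h_2=0$, Theorem~\ref{thm:dim}(iii) gives $\mathcal O(1/\sqrt K)$ at every horizon with no logarithmic loss, although $\sum_k\gamma_k^2=\infty$.

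\section{Applications in Federated Learning}
\noindent We apply these theorems to the problem
\[
\mathop{\rm minimize}_{x\in\R^d}\ f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\E_{\xi\sim\mathcal D_i}F_i(x;\xi).
\]

\begin{assumption}\label{as:smooth}
Each $f_i$ is $L$-smooth, and $f^{\inf}>-\infty$.
\end{assumption}

\begin{assumption}\label{as:noise}
All samples are drawn independently. For all $i$ and $x$, we have $\E_\xi\nabla F_i(x;\xi)=\nabla f_i(x)$ and $\E_\xi\|\nabla F_i(x;\xi)-\nabla f_i(x)\|^2\le\sigma^2$. For the proximal algorithms, each $F_i(\cdot;\xi)$ is also $L$-smooth.
\end{assumption}

The last condition is automatic when $F_i=f_i$. It is not stated in \cite{source}, where unbiasedness and the variance bound are applied at the proximal point. That point depends on the sample, and we use sample-wise smoothness to account for this dependence.

Fix a deterministic initial point $x^0$, and put
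\[
\Delta=f(x^0)-f^{\inf},\qquad G^2=\frac1n\sum_{i=1}^n\|\nabla f_i(x^0)\|^2 .
\]
The quantity $G$ is always finite. The standard inequality $\|\nabla f_i(x)\|^2\le2L(f_i(x)-f_i^{\inf})$ gives $G^2\le2L(\Delta+\Delta^{\inf})$.

\subsection{Full-precision Federated Learning Algorithms}
\noindent In round $k$, worker $i$ computes a local model $x_i^k$, and the server sets $x^{k+1}=\frac1n\sum_ix_i^k$. To each local rule we attach a constant $\tau$.
\begin{itemize}
\item \emph{FedAvg.} The worker takes $T$ stochastic gradient steps of size $\gamma_k/T$, starting at $x^k$. We put $\tau=(T-1)/(2T)$.
\item \emph{FedProx.} The worker draws $\xi_i^k$ and sets $x_i^k=\mathbf{prox}_{\gamma_kF_i(\cdot;\xi_i^k)}(x^k)$. We put $T=1$ and $\tau=1$.
\end{itemize}
In both cases we write $s=\sigma/\sqrt T$.

\begin{proposition}[FedAvg and FedProx]\label{prop:full}
Let Assumptions~\ref{as:smooth} and~\ref{as:noise} hold, and let $\delta\in(0,1/8]$. If the step sizes are non-increasing and $L\gamma_0\le\delta$, then \eqref{eq:system} holds for sequences with $V_0=2\Delta$ and $W_k\ge\frac12\E\|\nabla f(x^k)\|^2$. With $\theta=\tau$, the coefficients are
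\begin{equation}\label{eq:coeff}
a=0,\qquad b=\frac{\theta L^2}{\sqrt{1-6\delta}},\qquad h_2=\frac{3Ls^2}{n},\qquad h_3=\frac{2\theta^2L^2(G+3s)^2}{\delta}.
\end{equation}
\end{proposition}

Theorem~\ref{thm:phase} will show that the limit $\tau L^2$ of $b$ as $\delta\to0$ cannot be lowered.

\subsection{Error-feedback Federated Learning Algorithms}
\noindent The local models are computed as before, but the messages pass through a compressor $Q$. Starting from $e_i^0=0$, the updates are
\[
x^{k+1}=x^k+\frac1n\sum_{i=1}^nQ(x_i^k-x^k+e_i^k),\qquad
e_i^{k+1}=x_i^k-x^k+e_i^k-Q(x_i^k-x^k+e_i^k).
\]

\begin{assumption}\label{as:comp}
For some $\alpha\in(0,1]$ and all $v\in\R^d$, $\|Q(v)-v\|^2\le(1-\alpha)\|v\|^2$.
\end{assumption}

Put $q=\sqrt{1-\alpha}$ and $\chi=q/(1-q)$, so that $1+\chi=1/(1-q)\le2/\alpha$. The full-precision algorithms are the case $\alpha=1$, where $\chi=0$.

\begin{proposition}[Error-feedback FedAvg and FedProx]\label{prop:ef}
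Let Assumptions~\ref{as:smooth}--\ref{as:comp} hold, and let $\delta\in(0,1/8]$. If the step sizes are non-increasing and $(1+\chi)L\gamma_0\le\delta$, then the conclusion of Proposition~\ref{prop:full} holds with $\theta=\tau+2\chi$.
\end{proposition}

\subsection{Convergence Rates}
\noindent All of Theorems~\ref{thm:general}--\ref{thm:dim} and Theorem~\ref{thm:decay}(i) now apply to the four algorithms. We record two cases. Let $\theta=\tau+2\chi$ and $\bar\gamma=1/(8(1+\chi)L)$.

\begin{corollary}\label{cor:rates}
Let Assumptions~\ref{as:smooth}--\ref{as:comp} hold.
\begin{enumerate}
\item[(i)] If $\gamma_k=\gamma\le\min\{\bar\gamma,\,1/(L\sqrt{8\theta K})\}$, then
\[
\min_{k<K}\E\|\nabla f(x^k)\|^2\le11\Big(\frac{2\Delta}{\gamma K}+\frac{3L\gamma\sigma^2}{nT}+16\theta^2L^2\gamma^2(G+3s)^2\Big).
\]
\item[(ii)] If $\gamma_k=c/\sqrt{k+1}$ with $c\le\bar\gamma$, then for every $K$,
\[
\min_{k<K}\E\|\nabla f(x^k)\|^2\le\frac4{\sqrt K}\Big(\frac{2\Delta}c+\frac{3Lc\sigma^2(1+\log K)}{nT}+48\theta^2L^2c^2(G+3s)^2\Big).
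\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\delta=1/8$, so that $b=2\theta L^2$ and $\lambda=8\theta L^2$. Since $\theta\le2(1+\chi)$, we have $4b\bar\gamma^2\le1/4$. Part (i) follows from \eqref{eq:monotone}, because $\lambda S_2\le1$. Part (ii) follows from Theorem~\ref{thm:dim}(iii).
\end{proof}

The admissible step sizes do not depend on $G$, and the last term in (i) is $\mathcal O(\theta(G+s)^2/K)$. To optimize (i), let $\gamma$ be the minimum of its upper limit, $(n\Delta/(Ls^2K))^{1/2}$ and $(\Delta/(\theta^2L^2(G+s)^2K))^{1/3}$. This gives
\begin{equation}\label{eq:tuned}
\min_{k<K}\E\|\nabla f(x^k)\|^2=\mathcal O\bigg(\sqrt{\frac{L\Delta\sigma^2}{nTK}}+L\Delta\sqrt{\frac\theta K}+\Big(\frac{\theta L\Delta(G+s)}{K}\Big)^{2/3}+\frac{L\Delta}{\alpha K}\bigg),
\end{equation}
with an absolute constant. The noise term decreases with both $n$ and $T$, unlike the one in \cite{source}.

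When $\Delta^{\inf}$ is finite, the same descent argument gives a second bound.

\begin{proposition}[Local losses bounded below]\label{prop:bounded}
Let Assumptions~\ref{as:smooth}--\ref{as:comp} hold, and let $\Delta^{\inf}<\infty$. For non-increasing step sizes with $\gamma_0\le\bar\gamma$,
\[
\min_{k<K}\E\|\nabla f(x^k)\|^2\le\frac{4\exp(3\theta^2L^3S_3)}{S_1}\Big(\Delta+\frac{Ls^2}nS_2+3\theta^2L^2(L\Delta^{\inf}+2s^2)S_3\Big).
\]
\end{proposition}

For $\sigma=0$ and the best fixed step size, this bound is
\begin{equation}\label{eq:tuned2}
\mathcal O\bigg(\Big(\frac{\theta L\Delta\sqrt{L(\Delta+\Delta^{\inf})}}{K}\Big)^{2/3}+\frac{L\Delta}{\alpha K}\bigg).
\end{equation}
For full-precision FedAvg this rate is known \cite{huang,wang26}. Proposition~\ref{prop:bounded} extends it to the other three algorithms. Table~\ref{tab} compares the results.

\begin{table}[h]
\centering
\begin{tabular}{l|l|l|l}\hline
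Ref. & Algorithms & Global condition on heterogeneity & Rate\\\hline
\cite{scaffold,koloskova} & FedAvg & bounded gradient dissimilarity & $K^{-2/3}$\\
\cite{source} & all four & $\Delta^{\inf}<\infty$ & $K^{-1/2}$\\
\cite{huang,wang26} & FedAvg & $\Delta^{\inf}<\infty$ & $K^{-2/3}$\\
Proposition~\ref{prop:bounded} & all four & $\Delta^{\inf}<\infty$ & $K^{-2/3}$\\
Corollary~\ref{cor:rates} & all four & none & $K^{-1/2}$\\\hline
\end{tabular}
\caption{Bounds on the squared gradient norm with exact gradients. By Theorem~\ref{thm:lower}, the last two rows are tight for FedAvg and FedProx.}
\label{tab}
\end{table}

\section{Lower Bounds and Exact Rates}
\noindent Throughout this section, gradients are exact, there is no compression, and $n$ is even. The algorithm is FedProx, or FedAvg with $T\ge2$. (For $T=1$, FedAvg is gradient descent.) Given $L,\Delta,G>0$, let $\mathcal C(L,\Delta,G)$ be the class of problems, with their initial points, that satisfy Assumption~\ref{as:smooth} and
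\[
f(x^0)-f^{\inf}\le\Delta,\qquad\frac1n\sum_{i=1}^n\|\nabla f_i(x^0)\|^2\le G^2 .
\]

\subsection{Round Complexity}

\begin{theorem}[Lower bound for all schedules]\label{thm:lower}
Let $0<\epsilon\le\sqrt{L\Delta}/8$.
\begin{enumerate}
\item[(i)] If $G\ge4\epsilon$, there is a problem in $\mathcal C(L,\Delta,G)$, with $d=1$ and $f$ convex, that has the following property. For every sequence of step sizes with $0<\gamma_k/T<2/L$,
\[
\|\nabla f(x^k)\|=\epsilon\qquad\text{for all}\qquad k\le2^{-13}\max\Big\{\frac{L^2\Delta^2}{\epsilon^4},\frac{L\Delta G}{\epsilon^3}\Big\}.
\]
\item[(ii)] If $\Gamma\ge\Delta$, there is a problem with $L$-smooth losses, initial gap $\Delta$ and $\Delta^{\inf}\le\Gamma$ that has the same property for all $k\le2^{-10}L\Delta\sqrt{L\Gamma}/\epsilon^3$.
\end{enumerate}
\end{theorem}

The problem is chosen before the step sizes, so the bound also applies to adaptive rules with full knowledge of the losses. By part (i) and \eqref{eq:tuned}, the number of rounds needed on $\mathcal C(L,\Delta,G)$ to reach $\|\nabla f(x^k)\|<\epsilon$ with the best such schedule is
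\[
\Theta\Big(\frac{L^2\Delta^2}{\epsilon^4}+\frac{L\Delta G}{\epsilon^3}\Big).
\]
The constants are absolute, so no number of local steps improves this order. By part (ii) and \eqref{eq:tuned2}, the complexity under the condition $\Delta^{\inf}\le\Gamma$, with $\Gamma\ge\Delta$, is $\Theta(L\Delta\sqrt{L\Gamma}/\epsilon^3)$.

\subsection{The Critical Schedule}
\noindent For a given schedule, define the worst-case error
\[
\mathcal E_K=\sup_{\mathcal C(L,\Delta,G)}\ \min_{k<K}\|\nabla f(x^k)\|^2 .
\]

\begin{theorem}[Exact exponent]\label{thm:phase}
Let $\gamma_k=c/\sqrt{k+k_0}$ with $k_0\ge1$ and $L\gamma_0\le1/2$. Put $\kappa=2\tau L^2c^2$. As $K\to\infty$ with all other parameters fixed, the following hold.
\begin{enumerate}
\item[(i)] If $\kappa<1/2$, then $\mathcal E_K=\Theta(K^{-1/2})$.
\item[(ii)] If $1/2\le\kappa\le1$, then $\mathcal E_K=K^{-(1-\kappa)+o(1)}$.
\item[(iii)] If $\kappa>1$, there is a problem in $\mathcal C(L,\Delta,G)$ on which $\|\nabla f(x^k)\|$ equals the same positive constant for all $k$.
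\end{enumerate}
Conclusion (iii) also holds for every schedule $c/(k+k_0)^\nu$ with $0\le\nu<1/2$, $c>0$ and $L\gamma_0\le1/2$.
\end{theorem}

Thus FedAvg converges on every problem if $cL<\sqrt{T/(T-1)}$, and can fail above this value. For FedProx the threshold is $cL=1/\sqrt2$. This transition does not occur when $\Delta^{\inf}<\infty$, since Proposition~\ref{prop:bounded} then gives convergence for every $c$ and every $\nu\in(1/3,1]$, once $k_0$ is large enough.

\section{Conclusions}
\noindent FedAvg, FedProx and their error-feedback versions converge on smooth non-convex problems with no global condition on heterogeneity. For the full-precision algorithms with exact gradients, we determined the round complexity up to absolute constants, and the exponent of the schedule $c/\sqrt k$ exactly. Our lower bounds do not address the dependence on the noise level $\sigma$ or the compression parameter $\alpha$. Whether \eqref{eq:tuned} is sharp in these parameters remains open.

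\appendices

\section{Useful Inequalities}
\noindent The following inequality is classical \cite{muckenhoupt,miclo}. We include its proof because the constant $4$ matters in Theorem~\ref{thm:phase}.

\begin{lemma}\label{lem:hardy}
Let $u_k,v_k>0$ and $y_k\ge0$. Put $A_m=\sum_{j<m}1/v_j$ and $B_m=\sum_{k=m}^{K-1}u_k$. If $A_mB_m\le M$ for $1\le m<K$, then
\[
\sum_{k<K}u_k\Big(\sum_{j<k}y_j\Big)^2\le4M\sum_{j<K}v_jy_j^2 .
\]
\end{lemma}
\begin{proof}
For $0\le x<y$ we have $(y-x)/\sqrt y\le2(\sqrt y-\sqrt x)$. Together with the Cauchy--Schwarz inequality, this gives
\[
\Big(\sum_{j<k}y_j\Big)^2\le\sum_{j<k}\frac{A_{j+1}-A_j}{\sqrt{A_{j+1}}}\cdot\sum_{j<k}v_jy_j^2\sqrt{A_{j+1}}\le2\sqrt{A_k}\sum_{j<k}v_jy_j^2\sqrt{A_{j+1}} .
\]
Multiply by $u_k$, sum over $k$, and exchange the sums. The claim follows because, for $j\le K-2$,
\[
\sum_{k=j+1}^{K-1}u_k\sqrt{A_k}\le\sqrt M\sum_{k=j+1}^{K-1}\frac{B_k-B_{k+1}}{\sqrt{B_k}}\le2\sqrt{MB_{j+1}}\le\frac{2M}{\sqrt{A_{j+1}}}.\qedhere
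\]
\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}
\noindent Multiply \eqref{eq:system} by $\omega_k$ and sum over $k<K$. The condition on the weights and $V_k\ge0$ give
\[
\sum_{k<K}\omega_k\gamma_kW_k\le\omega_0(1+a\gamma_0^2)V_0+\sum_{k<K}\omega_k(h_2\gamma_k^2+h_3\gamma_k^3)+b^2\sum_{k<K}\omega_k\gamma_k^3D_k^2 .
\]
Apply Lemma~\ref{lem:hardy} with $u_k=\omega_k\gamma_k^3$, $v_j=\omega_j/\gamma_j$ and $y_j=\gamma_j\sqrt{W_j}$. It bounds the last term by $4b^2M\sum_{k<K}\omega_k\gamma_kW_k$. Rearranging proves \eqref{eq:general}.

For \eqref{eq:monotone}, take $\omega_k=\prod_{j\le k}(1+\lambda\gamma_j^2)^{-1}$, with $\omega_{-1}=1$. These weights are admissible, lie in $[\exp(-\lambda S_2),1]$, and satisfy $\omega_0(1+a\gamma_0^2)\le1$. It remains to show that $4b^2M\le1/2$, and we may assume $b>0$. We have
\[
\lambda\omega_k\gamma_k^2=\omega_{k-1}-\omega_k,\qquad
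\frac{\lambda\gamma_j^2}{\omega_j}=(1+\lambda\gamma_j^2)\Big(\frac1{\omega_j}-\frac1{\omega_{j-1}}\Big).
\]
Since $\gamma_j\ge\gamma_m\ge\gamma_k$ for $j<m\le k$, telescoping gives
\[
\sum_{j<m}\frac{\gamma_j}{\omega_j}\le\frac{1+\lambda\gamma_0^2}{\lambda\gamma_m\omega_{m-1}},\qquad
\sum_{k=m}^{K-1}\omega_k\gamma_k^3\le\frac{\gamma_m\omega_{m-1}}\lambda .
\]
Hence $4b^2M\le4b^2(1+\lambda\gamma_0^2)/\lambda^2\le1/4+b\gamma_0^2\le1/2$. \qed

\section{Proofs of Theorems~\ref{thm:fixed}--\ref{thm:decay}}\label{app:schedules}
\noindent Three of the statements are instances of \eqref{eq:monotone}. In Theorem~\ref{thm:fixed}, $S_\ell=c^\ell K^{1-\ell/2}$. In Theorem~\ref{thm:dim}(i), $S_2$ and $S_3$ are bounded and $S_1\ge K\gamma_{K-1}$. In Theorem~\ref{thm:decay}(i), $S_1\ge c\sqrt P$, $S_2\le C_\beta c^2$ and $S_3\le\gamma_0S_2$.

For Theorem~\ref{thm:dim}(ii) and (iii), take $\omega_k=(k+k_0)^{-p}$, with $p=0$ in (iii). These weights are admissible because, for $k\ge1$,
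\[
\frac{\omega_{k-1}}{\omega_k}=\Big(1-\frac1{k+k_0}\Big)^{-p}\ge1+\frac p{k+k_0}\ge1+a\gamma_k^2 .
\]
Put $t=m+k_0-1$. Comparison with integrals gives
\[
\sum_{j<m}\frac{\gamma_j}{\omega_j}\le\frac{c\,t^{p+1/2}}{p+1/2},\qquad
\sum_{k\ge m}\omega_k\gamma_k^3\le\frac{c^3\,t^{-p-1/2}}{p+1/2}.
\]
Thus $4b^2M\le(2bc^2/(p+1/2))^2<1$, uniformly in $K$. Next, $\sum_{k<K}\omega_k\gamma_k\ge cK(K+k_0-1)^{-p-1/2}$ and $\sum_k\omega_k\gamma_k^3\le3c^3$. The sum $\sum_{k<K}\omega_k\gamma_k^2$ is at most $c^2(1+1/p)$ if $p>0$, and at most $c^2(1+\log K)$ if $p=0$. Both claims now follow from \eqref{eq:general}.

For Theorem~\ref{thm:decay}(ii), sum \eqref{eq:system} over one phase of $P$ rounds with step size $\gamma$. This gives
\[
\min_{k<K}W_k\le\frac R{\gamma P}+\gamma(aR+h_2+h_3\gamma_0).
\]
The last phase has step size $\beta\gamma_0/\sqrt K\le\beta\gamma_0/\sqrt P$. So there is a first phase with $\gamma\le\beta\gamma_0/\sqrt P$, and it also satisfies $\gamma\ge\gamma_0/\sqrt P$. Using this phase proves the claim. \qed

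\section{Proofs of Propositions~\ref{prop:full}--\ref{prop:bounded}}
\noindent Proposition~\ref{prop:full} is the case $\alpha=1$ of Proposition~\ref{prop:ef}, so we treat the error-feedback algorithms. For a family $X=(X_1,\dots,X_n)$ of random vectors, let $\bar X$ be its average and let
\[
|X|=\Big(\frac1n\sum_{i=1}^n\E\|X_i\|^2\Big)^{1/2}.
\]
A single random vector is regarded as a constant family. This is a norm, and $|\bar X|\le|X|$. We write $\nabla f_\bullet(x)$ for the family $(\nabla f_i(x))_i$, so that $|\nabla f_\bullet(x)-\nabla f_\bullet(y)|\le L|x-y|$. All second moments below are finite, by induction on the steps. Define $g_i^k$ by $x_i^k=x^k-\gamma_kg_i^k$.

\begin{lemma}\label{lem:local}
Suppose that $\gamma_k\le\gamma_0<1/L$, and put $N_k=(|\nabla f_\bullet(x^k)|+2s)/(1-L\gamma_0)$. Then $g_i^k=\nabla f_i(x^k)+r_i^k+w_i^k$, where $w_i^k$ has mean zero given the history before round $k$, and
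\[
|\bar w^k|^2\le s^2/n,\qquad|r^k|\le\tau L\gamma_kN_k,\qquad|g^k|\le N_k .
\]
\end{lemma}
\begin{proof}
We omit the index $k$. For FedAvg, let $y_i^0=x,y_i^1,\dots,y_i^{T-1}$ be the local iterates, and set
\[
w_i=\frac1T\sum_{t<T}\big(\nabla F_i(y_i^t;\xi_i^t)-\nabla f_i(y_i^t)\big),\qquad
r_i=\frac1T\sum_{t<T}\big(\nabla f_i(y_i^t)-\nabla f_i(x)\big).
\]
The summands of $w_i$ are martingale differences, so $|w|\le s$. Let $\rho=\frac1T\sum_{t<T}|y^t-x|$, so that $|r|\le L\rho$. Splitting the first $t$ stochastic gradients in the same way gives
\[
|y^t-x|\le\gamma\Big(\frac tT|\nabla f_\bullet(x)|+\sqrt{\frac tT}\,s+L\rho\Big).
\]
The average of $t/T$ over $t<T$ is $\tau$. The average of $\sqrt{t/T}$ is at most $\sqrt\tau\le2\tau$, because $\tau=0$ or $\tau\ge1/4$. Hence $(1-L\gamma)\rho\le\tau\gamma(|\nabla f_\bullet(x)|+2s)$, which gives the bound on $|r|$.

For FedProx, the optimality condition is $g_i=\nabla F_i(x-\gamma g_i;\xi_i)$. Set $w_i=\nabla F_i(x;\xi_i)-\nabla f_i(x)$ and $r_i=g_i-\nabla F_i(x;\xi_i)$. Then $|w|\le s$. Sample-wise smoothness gives $\|r_i\|\le L\gamma\|g_i\|\le L\gamma(\|\nabla f_i(x)+w_i\|+\|r_i\|)$. Rearranging gives $|r|\le L\gamma N$.

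In both cases the $w_i$ are conditionally independent and centered, so $|\bar w|^2\le s^2/n$. Finally, $|g|\le|\nabla f_\bullet(x)|+s+|r|\le(1-L\gamma_0)N+L\gamma_0N=N$.
\end{proof}

Let $z^k=x^k+\bar e^k$ and $v^k=\nabla f(x^k)+\bar r^k$. The updates give
\begin{equation}\label{eq:virtual}
z^0=x^0,\qquad z^{k+1}=z^k-\gamma_k(v^k+\bar w^k).
\end{equation}

\begin{lemma}\label{lem:descent}
Under the hypotheses of Proposition~\ref{prop:ef}, let $R_k$ be any non-decreasing sequence of numbers with $R_k\ge|\nabla f_\bullet(z^k)|+2s$. Then there are numbers $V_k\ge2\E[f(z^k)-f^{\inf}]$ with $V_0=2\Delta$ and
\begin{equation}\label{eq:descent}
V_{k+1}\le V_k-\frac{\gamma_k}2|\nabla f(x^k)|^2-(1-2\delta)\gamma_k|v^k|^2+\frac{2Ls^2}n\gamma_k^2+\frac{\theta^2L^2}{(1-\delta)^2}\gamma_k^3R_k^2 .
\end{equation}
\end{lemma}
\begin{proof}
Put $B_k=R_k/(1-\delta)$, $Y_0=0$ and $Y_{k+1}=qY_k+(1-q)\gamma_kB_k$. Since $B_k$ is non-decreasing, $Y_k\le\gamma_0B_k$. We first prove by induction that
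\begin{equation}\label{eq:errors}
|e^k|\le\chi Y_k\qquad\text{and}\qquad N_k\le B_k .
\end{equation}
The first bound holds for $k=0$. If it holds for $k$, then
\[
(1-L\gamma_0)N_k\le R_k+L|e^k|\le(1-\delta+\chi L\gamma_0)B_k\le(1-L\gamma_0)B_k,
\]
which is the second bound. Assumption~\ref{as:comp} and Lemma~\ref{lem:local} then give $|e^{k+1}|\le q(\chi Y_k+\gamma_kB_k)=\chi Y_{k+1}$, because $q=\chi(1-q)$. This proves \eqref{eq:errors}.

Next, apply the smoothness of $f$ to \eqref{eq:virtual}. Since $\E\langle\nabla f(z^k),\bar w^k\rangle=0$ and $L\gamma_k\le\delta$,
\begin{align*}
2\E[f(z^{k+1})-f(z^k)]&\le-2\gamma_k\E\langle\nabla f(z^k),v^k\rangle+2L\gamma_k^2\big(|v^k|^2+s^2/n\big)\\
&\le-\gamma_k|\nabla f(z^k)|^2-(1-2\delta)\gamma_k|v^k|^2+\gamma_k|\nabla f(z^k)-v^k|^2+\frac{2Ls^2}n\gamma_k^2 .
\end{align*}
By \eqref{eq:errors} and Lemma~\ref{lem:local},
\[
|\nabla f(z^k)-v^k|\le L(\chi Y_k+\tau\gamma_kB_k),\qquad
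|\nabla f(z^k)|^2\ge\tfrac12|\nabla f(x^k)|^2-L^2\chi^2Y_k^2 .
\]
Since $\theta=2\chi+\tau$, the Cauchy--Schwarz inequality gives
\[
(\chi Y_k+\tau\gamma_kB_k)^2+\chi^2Y_k^2\le(2\chi Y_k+\tau\gamma_kB_k)^2\le\theta(2\chi Y_k^2+\tau\gamma_k^2B_k^2).
\]
Therefore
\begin{equation}\label{eq:fstep}
2\E[f(z^{k+1})-f(z^k)]\le-\frac{\gamma_k}2|\nabla f(x^k)|^2-(1-2\delta)\gamma_k|v^k|^2+\frac{2Ls^2}n\gamma_k^2+\theta L^2(2\chi\gamma_kY_k^2+\tau\gamma_k^3B_k^2).
\end{equation}
By convexity, $Y_{k+1}^2\le qY_k^2+(1-q)\gamma_k^2B_k^2$. With $\gamma_{k+1}\le\gamma_k$ and $1+\chi=1/(1-q)$, this yields
\[
(1+\chi)(\gamma_{k+1}Y_{k+1}^2-\gamma_kY_k^2)\le-\gamma_kY_k^2+\gamma_k^3B_k^2 .
\]
Adding $2\theta\chi L^2$ times this inequality to \eqref{eq:fstep} proves \eqref{eq:descent} for
\[
V_k=2\E[f(z^k)-f^{\inf}]+2\theta\chi(1+\chi)L^2\gamma_kY_k^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Propositions~\ref{prop:full} and~\ref{prop:ef}]
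Put $\mu_k=s\sqrt{L\gamma_k/n}\le s\sqrt\delta$, and define
\[
W_k=\tfrac12|\nabla f(x^k)|^2+(1-2\delta)\big(|v^k|^2+\mu_k^2\big).
\]
The vectors $\bar w^j$ are martingale differences, so
\[
L^2\Big|\sum_{j<k}\gamma_j\bar w^j\Big|^2\le L\sum_{j<k}\gamma_j\mu_j^2\le s\sqrt\delta\,L\sum_{j<k}\gamma_j\mu_j\le\Big(s+\sqrt\delta\,L\sum_{j<k}\gamma_j\mu_j\Big)^2 .
\]
Also $|\nabla f_\bullet(z^k)|\le G+L|z^k-x^0|$. By \eqref{eq:virtual}, Lemma~\ref{lem:descent} therefore applies with
\[
R_k=G+3s+L\sum_{j<k}\gamma_j\big(|v^j|+\sqrt\delta\,\mu_j\big)\le G+3s+L\sqrt{\frac{1+\delta}{1-2\delta}}\,D_k ,
\]
where the last step is the Cauchy--Schwarz inequality in each summand. Now use $(x+y)^2\le x^2/\delta+y^2/(1-\delta)$, together with $(1-\delta)^{-2}\le2$ and
\[
\frac{1+\delta}{(1-\delta)^3(1-2\delta)}\le\frac1{(1-\delta)^4(1-2\delta)}\le\frac1{1-6\delta}.
\]
This gives
\[
\frac{R_k^2}{(1-\delta)^2}\le\frac{2(G+3s)^2}\delta+\frac{L^2D_k^2}{1-6\delta}.
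\]
Insert this bound into \eqref{eq:descent}. Then add and subtract $(1-2\delta)\gamma_k\mu_k^2$, which is at most $Ls^2\gamma_k^2/n$. The result is \eqref{eq:system} with the coefficients \eqref{eq:coeff}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bounded}]
Let $A_k=\max_{j\le k}2\E[f(z^j)-f^{\inf}]$. Since $\|\nabla f_i\|^2\le2L(f_i-f_i^{\inf})$, Lemma~\ref{lem:descent} applies with $\delta=1/8$ and $R_k=\sqrt{L(A_k+2\Delta^{\inf})}+2s$. Here $R_k^2/(1-\delta)^2\le3(LA_k+2L\Delta^{\inf}+4s^2)$. Summing \eqref{eq:descent} gives, for $m\le K$,
\[
V_m+\frac12\sum_{k<m}\gamma_k|\nabla f(x^k)|^2\le U_m:=2\Delta+\frac{2Ls^2}nS_2+6\theta^2L^2(L\Delta^{\inf}+2s^2)S_3+3\theta^2L^3\sum_{k<m}\gamma_k^3A_k .
\]
As $U_m$ is non-decreasing, $A_m\le U_m$. Hence $U_{m+1}\le(1+3\theta^2L^3\gamma_m^3)U_m$, and $U_K\le\exp(3\theta^2L^3S_3)U_0$. Dividing by $S_1/2$ completes the proof.
\end{proof}

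\section{Proof of Theorem~\ref{thm:lower}}
\noindent We construct a long slope with regularly spaced intervals on which the bias opposes the gradient. On these intervals, no step size yields much progress.

\emph{Scaling.} Replace $f_i(x)$ by $\frac L{2\epsilon^2}f_i(2\epsilon x/L)$, and $\gamma_k$ by $L\gamma_k/2$. This reduces the claim to the case $L=2$ and $\epsilon=1$, with local step sizes $\eta=\gamma_k/T\in(0,1)$. The other parameters become
\[
\hat\Delta=\frac{L\Delta}{2\epsilon^2}\ge32,\qquad\hat G=\frac G\epsilon,\qquad\hat\Gamma=\frac{L\Gamma}{2\epsilon^2}.
\]

\emph{The problem.} Fix an integer $m\ge1$ and an initial point $x^0\le13m$. Let $\psi'$ be the $32m$-periodic function equal to $\operatorname{dist}(x,16m\mathbb Z)$ on $[0,16m]$ and to $-\operatorname{dist}(x,16m\mathbb Z)$ on $[16m,32m]$. It is $1$-Lipschitz, and it has a primitive $\psi$ with values in $[-32m^2,32m^2]$. Put $A=x^0+\hat\Delta-1/2$, and define $f$ by
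\[
f'(x)=-1\quad(x\le A),\qquad f'(x)=\min\{0,x-A-1\}\quad(x\ge A).
\]
Then $f$ is convex and $1$-smooth, and $f(x^0)-f^{\inf}=\hat\Delta$. Half of the workers hold $f+\psi$, and the others hold $f-\psi$. These losses are $2$-smooth, and $\Delta^{\inf}\le32m^2$. They become convex after adding $x^2/2$, so the proximal steps are well defined.

\emph{Comparison with an infinite slope.} Let $\Phi_\eta$ denote one round of the algorithm on the losses $\tilde f_i(x)=-x\pm\psi(x)$. The maps $x\mapsto x-\eta\tilde f_i'(x)$ and $x\mapsto x+\eta\tilde f_i'(x)$ are strictly increasing, and $f_i'\ge\tilde f_i'$. So if $x\le y$, a gradient or proximal step on $f_i$ from $x$ ends no further right than the same step on $\tilde f_i$ from $y$. Hence
\begin{equation}\label{eq:compare}
x^k\le y\quad\Longrightarrow\quad x^{k+1}\le\Phi_{\gamma_k/T}(y).
\end{equation}

\begin{lemma}\label{lem:barrier}
Let $y=16mj-\rho$ with $j\in\mathbb Z$ and $2m\le\rho\le3m$. Then $\Phi_\eta(y)\le y+1/m$ for every $\eta\in(0,1)$.
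\end{lemma}
\begin{proof}
Use the coordinate $u=16mj-x$, which starts at $\rho$. For $-8m\le u\le8m$, one group of workers has derivative $-1-u$ and the other has derivative $-1+u$. Define
\[
(\phi,\phi_*)=\begin{cases}\big(1-(1-\eta)^T,\ (1+\eta)^T-1\big)&\text{for FedAvg},\\[2pt]\big(\eta/(1+\eta),\ \eta/(1-\eta)\big)&\text{for FedProx}.\end{cases}
\]
In both cases $0\le\phi\le1$ and $\phi_*\ge\phi+\phi^2/2$. For FedAvg, this follows from $\phi_*-\phi\ge T(T-1)\eta^2\ge(T\eta)^2/2$ and $\phi\le T\eta$. For FedProx, it follows from $\phi_*-\phi=2\eta^2/(1-\eta^2)$ and $\phi\le\eta$.

In the first group, a gradient step multiplies $u+1$ by $1-\eta$, and a proximal step multiplies it by $1/(1+\eta)$. Thus $u$ stays in $[-1,\rho]$, and these workers move right by exactly $(\rho+1)\phi$.

In the second group, a gradient step from $u\in[\rho,8m]$ multiplies $u-1$ by $1+\eta$. Once $u\ge8m$, it stays so, because the step is an increasing map that sends $8m$ to a larger value of $u$. A proximal step multiplies $u-1$ by $1/(1-\eta)$ if the resulting $u$ is at most $8m$. Otherwise, by monotonicity, it ends at some $u>8m$. In all cases these workers move left by at least $\min\{8m-\rho,(\rho-1)\phi_*\}$.

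Since $8m-\rho\ge\rho+1$, we conclude that
\[
2(\Phi_\eta(y)-y)\le\max\Big\{0,\ 2\phi-\frac{\rho-1}2\phi^2\Big\}\le\frac2{\rho-1}\le\frac2m .\qedhere
\]
\end{proof}

\emph{Counting rounds.} Let
\[
y_k=13m+16m\lfloor k/m^2\rfloor+(k\bmod m^2)/m .
\]
Each $y_k$ has the form required in Lemma~\ref{lem:barrier}, and $y_{k+1}\ge y_k+1/m$. By \eqref{eq:compare} and induction, $x^k\le y_k\le13m+16k/m$ for every sequence of step sizes. So if $A-13m\ge\hat\Delta/2$, then
\[
f'(x^k)=-1\qquad\text{for all }k\le m\hat\Delta/32 .
\]
Each of the following three choices has $m\ge1$ and $A-13m\ge\hat\Delta/2$.
\begin{enumerate}
\item Let $x^0=0$ and $m=\lfloor\hat\Delta/32\rfloor\ge\hat\Delta/64$. All local derivatives at $x^0$ equal $-1$. We get $m\hat\Delta/32\ge2^{-13}L^2\Delta^2/\epsilon^4$.
\item Let $x^0=13m$ and $m=\lfloor\hat G/4\rfloor\ge\hat G/8$. The local derivatives at $x^0$ are $-1\pm3m$, which are at most $\hat G$ in absolute value. We get $m\hat\Delta/32\ge2^{-9}L\Delta G/\epsilon^3$.
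\item Let $x^0=13m$ and $m=\lfloor(\hat\Gamma/32)^{1/2}\rfloor\ge\sqrt{L\Gamma}/(16\epsilon)$. Then $32m^2\le\hat\Gamma$. We get $m\hat\Delta/32\ge2^{-10}L\Delta\sqrt{L\Gamma}/\epsilon^3$.
\end{enumerate}
The better of the first two choices proves (i), and the third proves (ii). \qed

\section{Proof of Theorem~\ref{thm:phase}}
\noindent\emph{Upper bounds.} For $\kappa=1$, the bound $\mathcal E_K\le G^2$ suffices. Let $\kappa<1$, and take any $p\in[0,1/2)$ with $p>\kappa-1/2$. Choose $\delta\in(0,1/8]$ with $\kappa/\sqrt{1-6\delta}<p+1/2$, and then $k_1$ with $L\gamma_{k_1}\le\delta$.

Since $L\gamma_0\le1/2$, Lemma~\ref{lem:local} gives $\|x^{k+1}-x^k\|\le|\nabla f_\bullet(x^k)|/L$. Hence $|\nabla f_\bullet(x^k)|\le2^kG$ and $\|x^k-x^0\|\le2^kG/L$. By smoothness, the problem restarted at $x^{k_1}$ belongs to $\mathcal C(L,\Delta+2\cdot4^{k_1}G^2/L,2^{k_1}G)$.

Apply Proposition~\ref{prop:full} to the restarted run, whose schedule has offset $k_0+k_1$. It satisfies \eqref{eq:system} with $a=h_2=0$ and $2bc^2=\kappa/\sqrt{1-6\delta}<p+1/2$. Moreover, $V_0$ and $h_3$ are bounded uniformly over the class. Theorem~\ref{thm:dim}(ii) or (iii) gives $\mathcal E_K=\mathcal O(K^{p-1/2})$. If $\kappa<1/2$, take $p=0$. Otherwise, take $p$ arbitrarily close to $\kappa-1/2$.

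\emph{Lower bounds.} For large $K$, Theorem~\ref{thm:lower} with $\epsilon^4=2^{-13}L^2\Delta^2/K$ gives $\mathcal E_K=\Omega(K^{-1/2})$. This completes (i).

For the other claims, consider any schedule with $L\gamma_k\le1/2$, and put
\[
\Pi_k=\prod_{j<k}(1+\tau L^2\gamma_j^2),\qquad H_K=\sum_{k<K}\frac{\gamma_k}{\Pi_k},\qquad x^0=\frac G{2L},\qquad
\epsilon=\min\Big\{\frac{x^0}{1/L+H_K},\frac\Delta{2x^0}\Big\}.
\]
Define $f'(x)=\min\{\epsilon,\max\{0,\epsilon+Lx\}\}$ and $\psi'(x)=L\max\{x,0\}$. Give the loss $f+\psi$ to half of the workers, and $f-\psi$ to the others. Both losses are $L$-smooth, because $f'$ varies only for $x\le0$ and $\psi'$ only for $x\ge0$. Since $\epsilon\le Lx^0=G/2$, the local derivatives at $x^0$ are at most $G$ in absolute value. Also, $f(x^0)-f^{\inf}=\epsilon x^0+\epsilon^2/(2L)\le\Delta$. So the problem belongs to $\mathcal C(L,\Delta,G)$.

Suppose that $x^k\ge\epsilon/L$. During round $k$, the first group stays in $[-\epsilon/L,\infty)$, where its derivative is $\epsilon+Lx$. The second group stays in $[\epsilon/L,\infty)$, where its derivative is $\epsilon-Lx$. For FedProx, this gives $x^{k+1}=(x^k-\gamma_k\epsilon)/(1-L^2\gamma_k^2)$. For FedAvg, with $\eta=L\gamma_k/T$, it gives
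\[
x^{k+1}=C_+x^k-C_-\frac\epsilon L,\qquad C_\pm=\frac{(1+\eta)^T\pm(1-\eta)^T}2 .
\]
The binomial expansion shows that $C_+\ge1+\binom T2\eta^2=1+\tau L^2\gamma_k^2$. It also shows that $C_-\le T\eta\,C_+$, since $\binom Tj\le T\binom T{j-1}$. As $x^k\ge\gamma_k\epsilon$, both algorithms satisfy
\[
x^{k+1}\ge(1+\tau L^2\gamma_k^2)(x^k-\gamma_k\epsilon).
\]
By induction, $x^k\ge x^k/\Pi_k\ge x^0-\epsilon H_k\ge\epsilon/L$ for all $k\le K$. Thus $f'(x^k)=\epsilon$ for these $k$, and $\mathcal E_K\ge\epsilon^2$.

For $\gamma_k=c/\sqrt{k+k_0}$, we have $\Pi_k=\Theta((k+1)^{\kappa/2})$. If $\kappa<1$, then $H_K=\mathcal O(K^{(1-\kappa)/2})$, so $\mathcal E_K=\Omega(K^{\kappa-1})$. If $\kappa=1$, then $H_K=\mathcal O(\log K)$, so $\mathcal E_K=\Omega(1/\log^2K)$. This completes (ii).

If $\kappa>1$, then $H_\infty<\infty$. The same is true for $\gamma_k=c/(k+k_0)^\nu$ with $\nu<1/2$, where $\log\Pi_k=\Theta(k^{1-2\nu})$. In these cases, use $H_\infty$ in the definition of $\epsilon$. This gives a single problem with $f'(x^k)=\epsilon>0$ for all $k$, which proves (iii) and the last claim. \qed

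\end{document}
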